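# The Sampling Complexity of the Sparse DCT for Non-cancelling Vectors with Unknown Support Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many exact samples of the discrete cosine transform of type II are needed to recover $\mathbf x\in\mathbb R^N$, $N=2^J$, when $\mathbf x$ is only known to satisfy the non-cancellation condition of Bittens and Plonka. For deterministic algorithms we find the exact number for every input. If the support is a block of $m$ nonzero entries, this number lies between $\frac m2\log_2\frac{2N}m$ and $m\log_2\frac{2N}m$. The sampling bound of Bittens and Plonka is therefore optimal, even if arbitrary adaptive linear measurements are allowed.

For randomized algorithms we find the complexity on such blocks up to an absolute constant factor, for every error probability $0<\delta\le\frac13$. For fixed $\delta$ it is $\Theta(m+\log N)$. For arbitrary supports of unknown size $s$ and fixed $\delta$, we show that $\mathcal O(s\log\log 4s+\log N)$ samples suffice and that $\Omega(s+\log N)$ are necessary in the worst case.

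**Keywords.** discrete cosine transform, sparse DCT, sampling complexity, lower bounds, unknown sparsity

**AMS Subject Classification.** 65T50, 68Q17, 68W20, 94A20

## 1 Introduction

A vector with at most $s$ nonzero entries is determined by $2s$ of its Fourier or cosine coefficients, see, e.g., [8]. Without a bound on $s$, an algorithm needs some other information in order to know when it may stop. One family of deterministic methods assumes that no nonzero entry is cancelled when the vector is periodized to the lengths $N/2,N/4,\dots,1$. This approach has been used for the sparse FFT of nonnegative vectors [10] and of general sparse vectors [11, 12].

Bittens and Plonka [2] carried it over to the discrete cosine transform (DCT). For a support contained in a block of unknown length $m$, their algorithm reads $\mathcal O(m\log\frac{2N}m)$ samples and performs $\mathcal O(m\log m\log\frac{2N}m)$ operations. Their later method [3] needs a weaker non-cancellation condition, but a known bound $M\ge m$. It reads $\mathcal O(M+m\log\frac NM)$ samples.

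We are not aware of an earlier result deciding whether the factor $\log\frac{2N}m$ in [2] is necessary. The lower bounds for adaptive sparse FFTs in [6] and for nonadaptive block sparse FFTs in [4] concern approximation in the presence of noise, and do not apply to exact data. Unknown sparsity is treated in sparse interpolation by randomized early termination [7]. There, however, evaluation points are drawn from a set much larger than the degree, whereas the DCT offers only $N$ samples.

In this paper we show that the factor is necessary for deterministic algorithms and that randomization removes it. For one-block supports we also determine the whole transition between these two cases.

### 1.1 Notation and Problem Statement

Let $N=2^J$ with $J\ge1$. We write $\log$ for $\log_2$. Up to normalization, the *samples* of the DCT-II of $\mathbf x=(x_l)_{l=0}^{N-1}\in\mathbb R^N$ are
$$X(k):=\sum_{l=0}^{N-1}x_l\cos\frac{k(2l+1)\pi}{2N},\qquad k\in\{0,\dots,N-1\}.$$
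Since $X(-k)=X(k)$, $X(k+2N)=-X(k)$ and $X(N)=0$, the value $X(k)$ costs at most one sample for any integer $k$.

As in [3], the *reflected periodizations* $\mathbf x^{(j)}\in\mathbb R^{2^j}$ are obtained from $\mathbf x^{(J)}:=\mathbf x$ by folding. We also record the *differences* $\mathbf d^{(j)}\in\mathbb R^{2^j}$:
$$x^{(j)}_l:=x^{(j+1)}_l+x^{(j+1)}_{2^{j+1}-1-l},\qquad d^{(j)}_l:=x^{(j+1)}_l-x^{(j+1)}_{2^{j+1}-1-l},\qquad 0\le l<2^j. \tag{1}$$
The map $\mathbf x\mapsto(\mathbf x^{(0)},\mathbf d^{(0)},\dots,\mathbf d^{(J-1)})$ is a linear bijection. We set $S_j:=\operatorname{supp}\mathbf x^{(j)}$ and $s_j:=|S_j|$.

We regard the pairs $(j,l)$ as the nodes of a binary tree, in which $(j,l)$ has the children $(j+1,l)$ and $(j+1,2^{j+1}-1-l)$. The value $x_l^{(j)}$ of a node is the sum of the leaves below it. We call $\mathbf x$ *non-cancelling*, and write $\mathbf x\in\mathcal N$, if all ancestors of every nonzero leaf are nonzero. This is condition (1) of [2], because the periodization of $(x_0,\dots,x_{N-1},x_{N-1},\dots,x_0)$ to length $2^{j+1}$ consists of $\mathbf x^{(j)}$ followed by its reflection.

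The *support length* $m$ of $\mathbf x\ne\mathbf 0$ is the least length of a cyclic interval modulo $N$ containing $\operatorname{supp}\mathbf x$. If all $m$ entries in such an interval are nonzero, we call $\mathbf x$ a *full block*.

Algorithms may choose their samples adaptively. A deterministic algorithm has to return $\mathbf x$ for every $\mathbf x\in\mathcal N$. A randomized algorithm has *error probability* $\delta\in(0,\frac13]$ if it returns each $\mathbf x\in\mathcal N$ with probability at least $1-\delta$.

We will show that the deterministic complexity at $\mathbf x$ is exactly
$$D(\mathbf x):=1+\sum_{j=0}^{J-1}s_j.$$
The randomized complexity at every non-cancelling full block of length $m$ has the order of
$$\Phi(m,N,\delta):=m+\sum_{i=1}^{n}\min\Big\{m,\;1+\frac\lambda i\Big\},\qquad n:=\Big\lfloor\log\frac{2N}m\Big\rfloor,\quad \lambda:=\log\frac1\delta. \tag{2}$$
Some special cases are listed below.

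| Error probability | Samples for a full block of length $m$ |
|---|---|
| deterministic, or $\delta\le2^{-mn}$ | $\Theta(m\log\frac{2N}m)$ |
| $\delta=1/N$, where $\log N\le m\le\sqrt N$ | $\Theta(m+\log N\log\log N)$ |
| $\delta$ fixed | $\Theta(m+\log N)$ |

The upper bounds also hold if the block contains zeros. All results concern exact data, and we make no claim about numerical stability.

### 1.2 Outline of the Paper

Section 2 groups the samples into levels, and Section 3 describes the supports of the periodizations. Section 4 settles the deterministic case, including the variant with a known bound on $m$. In Section 5 we study randomized sampling within one level, proving a lower bound and analyzing two tests. Section 6 combines these results, first for one-block supports and then for arbitrary supports.

## 2 DCT-II via Reflected Periodizations

For $\mathbf w\in\mathbb R^{2^j}$ and odd $q$ let
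$$c_j[\mathbf w](q):=\sum_{l=0}^{2^j-1}w_l\cos(q\theta_l),\qquad \theta_l:=\frac{(2l+1)\pi}{2^{j+2}}\in\Big(0,\frac\pi2\Big).$$
The next two lemmas are known, see [3, Sections 2 and 3] and [8]. We include their short proofs.

**Lemma 2.1.** *Let $\mathbf x\in\mathbb R^N$. Then $X(0)=x_0^{(0)}$, and for $0\le j<J$ and odd $q$,*
$$X(2^{J-j-1}q)=c_j[\mathbf d^{(j)}](q).$$

*Proof.* By induction on (1), the ancestor of the leaf $k$ at level $j$ has the index
$$\pi_j(k)=\min\{r,\,2^{j+1}-1-r\},\qquad r:=k\bmod 2^{j+1}. \tag{3}$$
The function $k\mapsto\cos\frac{q(2k+1)\pi}{2^{j+2}}$ has period $2^{j+2}$ and is invariant under $k\mapsto-1-k$. It therefore depends only on $\pi_{j+1}(k)$. As $q$ is odd, it changes sign under $k\mapsto2^{j+1}-1-k$. The claim follows from (1). ∎

Thus the samples $X(1),\dots,X(N-1)$ split into $J$ *levels*. Level $j$ consists of the $2^j$ samples with $q=1,3,\dots,2^{j+1}-1$ and depends only on $\mathbf d^{(j)}$.

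**Lemma 2.2.**

*(i) If $\mathbf w\in\mathbb R^{2^j}$ has at most $t$ nonzero entries and $c_j[\mathbf w](q)=0$ for $q=1,3,\dots,2t-1$, then $\mathbf w=\mathbf 0$.*

*(ii) If $\mathbf x\in\mathbb R^N$ has at most $t$ nonzero entries and $X(0)=\dots=X(t-1)=0$, then $\mathbf x=\mathbf 0$.*

*Proof.* The Chebyshev polynomials $T_1,T_3,\dots,T_{2t-1}$ span the polynomials $\tau p(\tau^2)$ with $\deg p<t$. The numbers $\cos\theta_l$ are positive and distinct, so such a polynomial can isolate any one point of the support of $\mathbf w$. This proves (i). For (ii) we use $T_0,\dots,T_{t-1}$ and the distinct nodes $\cos\frac{(2l+1)\pi}{2N}$ in the same way. ∎

## 3 Support Properties of Non-cancelling Vectors

A vector is non-cancelling if and only if every zero node has two zero children. By (1) this means that
$$\mathbf x\in\mathcal N\iff \operatorname{supp}\mathbf d^{(j)}\subset S_j\quad\text{for all } j\in\{0,\dots,J-1\}. \tag{4}$$
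In this case $S_j=\pi_j(\operatorname{supp}\mathbf x)$.

**Lemma 3.1.** *Let $\mathbf x\in\mathcal N\setminus\{\mathbf 0\}$ have support length $m$, and set $L:=\lceil\log m\rceil$.*

*(i) For $j<J$ the set $S_j$ lies in an ordinary interval of length at most $\min\{m,2^j\}$. If $\mathbf x$ is a full block, then $s_j\ge\min\{m/2,2^j\}$.*

*(ii) We have $\mathbf d^{(j)}=\pm\mathbf x^{(j)}$ for all but at most two $j\in\{L,\dots,J-1\}$.*

*Proof.* Let $I$ be a cyclic interval of length $m$ containing the support.

1. For $j<J$ the number $2^{j+1}$ divides $N$. By (3), $\pi_j$ changes by at most one between cyclically consecutive indices, so $\pi_j(I)$ is an interval. Further, $I$ meets $\min\{m,2^{j+1}\}$ residue classes modulo $2^{j+1}$, and $\pi_j$ is two-to-one on these classes. This proves (i).

2. Suppose that $L\le j\le J-2$ and $\mathbf d^{(j)}\neq\pm\mathbf x^{(j)}$. Then both halves of $\mathbf x^{(j+1)}$ are nonzero. The index $\pi_{j+1}(k)$ lies in the second half exactly if $2^j\le k\bmod 2^{j+2}<3\cdot2^j$. Hence $I$ contains an odd multiple of $2^j$. Since $I$ contains at most one multiple of $2^L$, there is at most one such $j$. The only other possible exception is $j=J-1$. ∎

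We will also use that, for an integer $K$ and real $1\le a\le2^K$,
$$a\log\frac{2^K}{a}\;\le\;1+\sum_{j=0}^{K-1}\min\{a,2^j\}\;\le\;a\log\frac{2^{K+1}}a. \tag{5}$$
Indeed, with $u:=\lceil\log a\rceil-\log a\in[0,1)$ the middle term equals $a(2^u-u+\log\frac{2^K}a)$, and $0\le2^u-u\le1$.

## 4 The Deterministic Sampling Complexity

The upper bound in the next theorem is the cosine analog of the level-by-level procedure in [11]. The lower bound uses the classical adversary argument of information-based complexity [13]. The main step is to find a ball of dimension $D(\mathbf x)$ around $\mathbf x$ that is contained in $\mathcal N$.

**Theorem 4.1.** *Let $N=2^J$.*

*(i) There is a deterministic algorithm that recovers each $\mathbf x\in\mathcal N$ from $D(\mathbf x)$ samples.*

*(ii) Every deterministic algorithm that recovers all vectors of $\mathcal N$ from adaptively chosen real linear functionals evaluates at least $D(\mathbf x)$ functionals on each input $\mathbf x\in\mathcal N$.*

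*Proof.* 1. We first read $X(0)=x^{(0)}_0$. Suppose that $\mathbf x^{(j)}$ is known. By (4), $\mathbf d^{(j)}$ is supported on the known set $S_j$. By Lemmas 2.1 and 2.2(i), it is determined by the first $s_j$ samples of level $j$. We call this computation an *exact step*. Now (1) yields $\mathbf x^{(j+1)}$. In total we read $D(\mathbf x)$ samples.

2. Claim (ii) is clear for $\mathbf x=\mathbf 0$, so let $\mathbf x\neq\mathbf 0$. Call a node *terminal* if it is a nonzero leaf, or a zero node with a nonzero parent. The nonzero nodes and their children form a rooted tree with $\sum_{j<J}s_j$ inner nodes, each having two children. The end nodes of this tree are the terminal nodes, so there are $D(\mathbf x)$ of them. Their subtrees are disjoint. We choose one leaf in each of these subtrees and obtain a set $U\supset\operatorname{supp}\mathbf x$ with $|U|=D(\mathbf x)$.

Let $\mathbf v$ be supported on $U$. We claim that $\mathbf x+\tau\mathbf v\in\mathcal N$ for small $\tau>0$. Consider an ancestor of a nonzero leaf of $\mathbf x+\tau\mathbf v$. If this ancestor is nonzero for $\mathbf x$, it stays nonzero for small $\tau$. Otherwise it lies in the subtree of a zero terminal node. That subtree contains only one element of $U$, so the ancestor has the same nonzero value as the leaf.

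3. Suppose that the algorithm evaluates fewer than $|U|$ functionals on $\mathbf x$. Then all of them vanish on some $\mathbf v\ne\mathbf 0$ supported on $U$. On the input $\mathbf x+\tau\mathbf v\in\mathcal N$ the algorithm asks the same questions, receives the same answers and wrongly returns $\mathbf x$. ∎

**Corollary 4.2.** *If $\mathbf x\in\mathcal N$ has $s\ge1$ nonzero entries, then $D(\mathbf x)\le s\log\frac{2N}s$. If $\mathbf x\in\mathcal N$ is a full block of length $m$, then*
$$\frac m2\log\frac{2N}m\le D(\mathbf x)\le m\log\frac{2N}m.$$
*The upper bound is attained if $m$ is a power of two and the block starts at $0$.*

*Proof.* We have $s_j\le\min\{s,2^j\}$, with equality for a block starting at $0$. The upper bounds and the case of equality follow from (5) and its proof. For $m\ge2$ the lower bound follows from Lemma 3.1(i) and (5) with $a=m/2$. For $m=1$ we have $D(\mathbf x)=J+1$. ∎

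**Example.** Let $N=16$, and let $\mathbf x$ be positive on $\{5,6,7,8\}$ and zero elsewhere. Then $S_3=\{5,6,7\}$, $S_2=\{0,1,2\}$, $S_1=\{0,1\}$ and $S_0=\{0\}$, so $D(\mathbf x)=10$. We may choose $U=\{0,\dots,10\}\setminus\{4\}$. Any nine linear measurements of $\mathbf x$ are shared by another non-cancelling vector supported on $U$.

**Remark 4.3.**

1. In [2] only support lengths $m<N$ are admitted. If $D(\mathbf x)<N$, the vectors $\mathbf x+\tau\mathbf v$ meet this requirement. Otherwise we delete from $U$ one index outside $\operatorname{supp}\mathbf x$ and obtain the lower bound $N-1$.

2. It does not help to know that all nonzero nodes exceed a threshold $\varepsilon$ in modulus. If $\mathbf x$ has this property, then for *large* $\tau$ the vector $\mathbf x+\tau\mathbf v$ has it as well and lies in $\mathcal N$, since each node is either constant in $\tau$ or unbounded.

3. The proof of (ii) uses only the tree. Applied over $\mathbb C$ to the tree of residues modulo $2^j$, it gives the same lower bound for the sparse FFT problem of [11, 12].

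4. The lower bound holds at nonnegative inputs, but the algorithm must be correct on all of $\mathcal N$. If nonnegativity is known in advance, $2s+1$ samples suffice by the classical theory of moments, see [5].

5. Part (i) does not rely on the algorithm of [2], which, as stated in the arXiv version, can fail if the block contains zeros. For the sum of unit vectors $\mathbf x=\mathbf e_1+\mathbf e_6$ with $N\ge16$, it finds the periodization $(0,2,0,0,0,0,2,0)$ and treats it as two blocks of length one. From then on it only shifts these blocks, by cases A₁ and B of [2, Theorem 3.5], although the next periodization has four nonzero entries. Part (i) shows that the sampling bound of [2] is nevertheless attainable for all inputs.

If an upper bound on the support length is known, it takes over the role of $N$.

**Theorem 4.4.** *Let $1\le m\le M\le N$, and consider deterministic algorithms that only have to recover the vectors in $\mathcal N$ with support length at most $M$. One such algorithm reads at most $m\log\frac{4M}m+4m$ samples on every input of support length $m$. Every such algorithm reads at least $\frac m8\log\frac{2M}m$ samples on every full block in $\mathcal N$ of length $m$.*

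*Proof.* 1. Let $K:=\lceil\log M\rceil$. By (5), exact steps yield $\mathbf x^{(K)}$ from at most $m\log\frac{4M}m$ samples. If $K=J$, we are done. Otherwise, by (3), a node of level $K$ has at most two leaves in any cyclic interval of length $M$. We then know that $\mathbf x$ has at most $2s_K$ nonzero entries. By Lemma 2.2(ii), at most $4s_K\le4m$ further samples determine it.

2. Let $W$ be a cyclic interval of length $M$ containing the block. The proof of Theorem 4.1 gives the lower bound $|U\cap W|\ge m$, which suffices if $M<8m$. Otherwise let $K$ be maximal with $2^{K+1}\le M$. Every node of level at most $K$ has a leaf in $W$, and we choose such a leaf for each terminal node of these levels. Cutting the tree at level $K$ and applying (5) with $a=\max\{1,m/2\}$, we find
$$|U\cap W|\ge1+\sum_{j<K}s_j\ge\frac m2\log\frac M{4m}\ge\frac m8\log\frac{2M}m.\qquad∎$$

## 5 Randomized Sampling of a Single Level

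### 5.1 A Lower Bound

Against a randomized algorithm the perturbation has to be fixed before the samples are chosen. We therefore use perturbations that are visible on one level only.

**Lemma 5.1.** *Consider an algorithm with error probability $\delta$, run on $\mathbf x\in\mathcal N\setminus\{\mathbf 0\}$. For $j<J$ let $R_j$ be the random set of samples of level $j$ that it reads. Then for each integer $0\le t<s_j$,*
$$\mathbb P\big(\text{the output is }\mathbf x\text{ and }|R_j|\le t\big)\le\frac\delta{p_t},\qquad p_t:=\prod_{i=0}^{t-1}\frac{s_j-1-i}{2^j-i}.$$

*Proof.* Let $Z$ be a set of $s_j-1$ samples of level $j$. There is a $\mathbf w\ne\mathbf 0$ supported on $S_j$ such that $c_j[\mathbf w]$ vanishes on $Z$. We define $\mathbf x_Z\ne\mathbf x$ by replacing $\mathbf d^{(j)}$ with $\mathbf d^{(j)}+\tau\mathbf w$, keeping $\mathbf x^{(0)}$ and all other differences. For small $\tau>0$ all nonzero nodes of $\mathbf x$ stay nonzero. Each difference vector of $\mathbf x_Z$ is supported on such nodes, so $\mathbf x_Z\in\mathcal N$ by (4).

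By Lemma 2.1, the samples of $\mathbf x$ and $\mathbf x_Z$ differ only on level $j$ and outside $Z$. Whenever $R_j\subset Z$, the same random choices therefore produce the same run on both inputs. Hence
$$\mathbb P(\text{the output is }\mathbf x\text{ and }R_j\subset Z)\le\delta.$$
We average over all $Z$. A fixed set of at most $t$ samples lies in a uniformly chosen $Z$ with probability at least $p_t$, which proves the claim. ∎

### 5.2 A Test Procedure for One-block Support

In the next two lemmas $q$ is uniformly distributed on $\{1,3,\dots,2^{j+2}-1\}$, and $\omega:=e^{2\pi\mathrm i/2^{j+1}}$.

The cosine transform of a short block is not a polynomial of low degree, because it also involves the position of the block. We eliminate the position by using two neighboring samples. Eliminations of this kind are familiar from the search for cyclotomic points on curves [1].

**Lemma 5.2.** *Let $\mathbf w\in\mathbb R^{2^j}\setminus\{\mathbf 0\}$ be supported in an interval of length $a$. Then*
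$$\mathbb P\big(c_j[\mathbf w](q)=c_j[\mathbf w](q+2)=0\big)\le\frac{a-1}{2^j}.$$

*Proof.* Let $\mu$ and $\nu$ be the first and last support index of $\mathbf w$. Set
$$P(z):=\sum_{l=\mu}^\nu w_lz^{l-\mu},\qquad \tilde P(z):=\sum_{l=\mu}^\nu w_lz^{\nu-l},\qquad r:=\mu+\nu+1.$$
With $\zeta:=e^{\pi\mathrm iq/2^{j+1}}$ we have
$$2e^{\mathrm iq\theta_\nu}c_j[\mathbf w](q)=\zeta^rP(\zeta)+\tilde P(\zeta).$$
Replacing $q$ by $q+2$ replaces $\zeta$ by $\omega\zeta$. If both samples vanish, then $\zeta$ is a root of
$$\Delta(z):=\omega^rP(\omega z)\tilde P(z)-P(z)\tilde P(\omega z).$$
Since $0<r<2^{j+1}$, we have $\Delta(0)=(\omega^r-1)w_\mu w_\nu\ne0$. Thus $\Delta$ has at most $2a-2$ roots, while $\zeta$ is uniformly distributed on $2^{j+1}$ points. ∎

### 5.3 A Test Procedure for Arbitrary Support

We use the following theorem of Osgood, Siripuram and Wu [9, Theorem 4]. Let $K$ be a power of two and $A\subset\mathbb Z/K\mathbb Z$. Suppose that, for each power of two $K'\le K$, the numbers of elements of $A$ in the residue classes modulo $K'$ differ by at most one. Then every $|A|\times|A|$ submatrix of the Fourier matrix of order $K$ with column set $A$ is invertible. In particular, this applies if $A$ is a complete system of residues modulo $K/2$.

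For $S\subset\{0,\dots,2^j-1\}$ we set
$$b_j(S):=|\{l\in S:\ 2^j-1-l\in S\}|.$$

**Lemma 5.3.** *Let $\mathbf w\in\mathbb R^{2^j}\setminus\{\mathbf 0\}$ be supported on $S$. Then*
$$\mathbb P\big(c_j[\mathbf w](q+2i)=0\ \text{ for all } i=0,\dots,b_j(S)\big)<\tfrac12.$$

*Proof.* Let $K:=2^{j+1}$. We have
$$g(k):=2e^{-\pi\mathrm ik/K}c_j[\mathbf w](2k+1)=\sum_{a=0}^{K-1}\gamma_a\omega^{ak},$$
where $\gamma_l=w_le^{\mathrm i\theta_l}$ and $\gamma_{K-1-l}=w_le^{-\mathrm i\theta_l}$ for $0\le l<K/2$. Let $A:=\{a:\gamma_a\ne0\}$, and let $B$ consist of those $a<K/2$ for which both $a$ and $a+K/2$ lie in $A$. For $a\in B$ both $a$ and $2^j-1-a$ lie in $S$, so $|B|\le b_j(S)$.

We remove the frequencies in $B$ with the filter $f(z):=\prod_{a\in B}(z-\omega^a)=\sum_i f_iz^i$. This gives
$$\tilde g(k):=\sum_{i=0}^{|B|}f_i\,g(k+i)=\sum_{a\in A\setminus B}\gamma_af(\omega^a)\,\omega^{ak}.$$
The last sum is nonempty and its coefficients are nonzero. Its frequencies are distinct modulo $K/2$, so they are contained in a complete system of residues modulo $K/2$. By the theorem above, $\tilde g$ has fewer than $K/2$ zeros modulo $K$. The event in the lemma implies $\tilde g(\frac{q-1}2)=0$, and $\frac{q-1}2$ is uniform modulo $K$. ∎

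## 6 The Randomized Sampling Complexity

We say that an algorithm *recovers $\mathbf x$ with $Q$ samples* if, with probability at least $\frac23$, it returns $\mathbf x$ after reading at most $Q$ samples.

### 6.1 Vectors with One-block Support

**Theorem 6.1.** *Let $N=2^J$ and $0<\delta\le\frac13$. Suppose that an algorithm with error probability $\delta$ recovers $\mathbf x\in\mathcal N\setminus\{\mathbf 0\}$ with $Q$ samples. Then $Q\ge\frac13\log N$. If $\mathbf x$ is a full block of length $m$, then also*
$$Q\ge\frac1{225}\,\Phi(m,N,\delta).$$
*Both bounds hold for the expected number of samples as well.*

*Proof.* 1. Let $G$ be the event that $\mathbf x$ is returned after at most $Q$ samples. Then $Q\ge\sum_j\mathbb E(|R_j|\mathbf 1_G)$. For the statement on the expectation we let $G$ be the event that $\mathbf x$ is returned. In both cases Lemma 5.1 yields
$$\mathbb E(|R_j|\mathbf 1_G)\ge(t+1)\Big(\frac23-\frac\delta{p_t}\Big),\qquad 0\le t<s_j. \tag{6}$$
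Choosing $t=0$ on every level gives $Q\ge J/3$. If $\delta/p_t\le\frac49$, the right-hand side of (6) is at least $(t+1)/5$.

2. Let $\mathbf x$ be a full block. There is a level with $s_j=2^j\ge m/4$. For $m=1$ we take $j=0$. Otherwise we take the largest $j$ with $2^{j+1}\le m$ and use Lemma 3.1(i). On this level the product $p_t$ telescopes to $1-t/2^j$. For $t:=\lfloor2^j/4\rfloor$ we get $\delta/p_t\le\frac49$, and hence $Q\ge m/80$.

3. Let $L:=\lceil\log m\rceil$, so that $n=J+1-L$. For $1\le i<n$ consider the level $j:=L-1+i$. Here $s_j\ge m/2$, so $2^{j+1}/s_j\le2^{i+2}\le2^{3i}$. We choose
$$t:=\Big\lfloor\min\Big\{\frac m4,\frac\lambda{12i}\Big\}\Big\rfloor\le\frac{s_j}2.$$
Then $p_t\ge(s_j/2^{j+1})^t\ge2^{-3it}\ge\delta^{1/4}$, and therefore $\delta/p_t\le3^{-3/4}<\frac49$. Moreover, $t+1\ge\frac1{13}\min\{m,1+\lambda/i\}$. Summing (6) over these levels gives
$$Q\ge\frac1{65}\sum_{i=1}^{n-1}\min\Big\{m,1+\frac\lambda i\Big\}.$$
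The remaining terms of (2) sum to at most $2m\le160Q$. Hence $\Phi\le225Q$. ∎

By Lemma 3.1(ii), on most levels we only have to choose between $\mathbf d^{(j)}=\mathbf x^{(j)}$ and $\mathbf d^{(j)}=-\mathbf x^{(j)}$, as in [2, 3]. Since $m$ is unknown, we do not know on which levels this holds. The following algorithm tests both candidates and uses an exact step if both fail.

**Algorithm 1** (Randomized sparse DCT for one-block support)

*Input:* access to the samples of $\mathbf x\in\mathcal N$, and $\delta$.

1. Set $\mathbf z^{(0)}:=X(0)$. If this is zero, return $\mathbf 0$.
2. For $j=0,\dots,J-1$:
   - Let $a$ be the least length of an interval containing $\operatorname{supp}\mathbf z^{(j)}$, and set $h:=\log(2^j/a)$. If $h\ge1$, set $t:=\lceil(\lambda+1+2\log(j+2))/h\rceil$.
   - If $h\ge1$ and $2t<a$, draw $t$ independent values of $q$ as in Lemma 5.2 and read the samples of level $j$ at each $q$ and $q+2$. If for some sign $\sigma$ all of them agree with $c_j[\sigma\mathbf z^{(j)}]$, accept $\mathbf d:=\sigma\mathbf z^{(j)}$.
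   - If no candidate has been accepted, compute $\mathbf d$ by an exact step on $\operatorname{supp}\mathbf z^{(j)}$.
   - Compute $\mathbf z^{(j+1)}$ from $\mathbf z^{(j)}$ and $\mathbf d$ by (1).

*Output:* $\mathbf z^{(J)}$.

**Theorem 6.2.** *Let $N=2^J$ and $0<\delta\le\frac13$, and let $\mathbf x\in\mathcal N\setminus\{\mathbf 0\}$ have unknown support length $m$. With probability at least $1-\delta$, Algorithm 1 returns $\mathbf x$ after reading $\mathcal O(\Phi(m,N,\delta))$ samples. The implied constant is absolute.*

*Proof.* 1. Suppose that $\mathbf z^{(j)}=\mathbf x^{(j)}$. An exact step is then correct. By (4), a wrong candidate differs from $\mathbf d^{(j)}$ by a nonzero vector supported in an interval of length $a$. By Lemma 5.2, some wrong candidate passes the test with probability at most
$$2\cdot2^{-ht}\le\frac{\delta}{(j+2)^2}.$$
The sum over $j$ is less than $\delta$. From now on we assume that no wrong candidate is accepted, so the output is $\mathbf x$.

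2. Step $j$ reads at most $2a\le2\min\{m,2^j\}$ samples. Let $L:=\lceil\log m\rceil$. The steps $j\le L$ and the two exceptional steps of Lemma 3.1(ii) thus read $\mathcal O(m)$ samples in total.

Every other step has the form $j=L+i$ with $1\le i<n$. It satisfies $h\ge i$ and reads at most $\min\{m,2t\}$ samples. Since $\log(j+2)\le\log(L+2)+i$, we have
$$t\le4+\frac\lambda i+\frac{2\log(L+2)}i. \tag{7}$$
These steps therefore read at most
$$8\sum_{i=1}^n\min\Big\{m,1+\frac\lambda i\Big\}+4\log(L+2)(1+\ln n)$$
samples. The last term is at most $2\log^2(L+2)+2(1+\ln n)^2=\mathcal O(m+n)$, and $m+n\le\Phi$. ∎

**Remark 6.3.** For fixed $\delta$, a successful run can be carried out in $\mathcal O(m\log N)$ operations, counting a trigonometric value as one operation. To see this, let $\mathbf d$ be supported in a known interval of length $a$, and let $P$ be the power of two with $2a\le P<4a$. One FFT yields, for all $l$ in the interval,
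$$\frac2P\sum_{p=0}^{P-1}c_j[\mathbf d]\Big(1+\frac{2^{j+3}p}P\Big)e^{-2\pi\mathrm ip(2l+1)/P}=d_le^{\mathrm i\theta_l}+d_{l'}e^{-\mathrm i\theta_{l'}}.$$
Here $l'$ is the index in the interval with $l+l'+1\equiv0\pmod{P/2}$, and the last term is absent if there is none. Since $\mathbf d$ is real and $\sin(\theta_l+\theta_{l'})\ne0$, this determines $d_l$.

An exact step can thus be performed with $\mathcal O(a)$ samples and $\mathcal O(a\log2a)$ operations. The steps $j\le L$ and the exceptional steps cost $\mathcal O(m\log2m)$ in total. Every other step costs $\mathcal O(mt)$, and by (7) these values of $t$ sum to $\mathcal O(\log N)$.

### 6.2 Vectors with Arbitrary Support

For $\mathbf x\in\mathcal N$ with $s\ge1$ nonzero entries we have $b_0(S_0)=1$. For $j\geq1$, the number $b_j(S_j)$ counts the nonzero nodes of level $j$ with a nonzero sibling, so it equals $2(s_j-s_{j-1})$. Hence
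$$\sum_{j=0}^{J-1}\big(b_j(S_j)+1\big)\le2s+J. \tag{8}$$
Thus one test from Lemma 5.3 on every level costs at most $2s+J$ samples. We combine this with the usual strategy of doubling a guess for the sparsity.

**Theorem 6.4.** *Let $N=2^J$ and $0<\delta\le\frac13$. There is an algorithm with error probability $\delta$ that reads*
$$\mathcal O\Big((s+\log N)\log\frac1\delta+s\log\log4s\Big)$$
*samples on every $\mathbf x\in\mathcal N$ with an unknown number $s\ge1$ of nonzero entries. Conversely, for each $1\le s\le N$ there is such an $\mathbf x$ whose recovery takes $\Omega(s+\log N)$ samples for every algorithm with error probability $\delta$.*

*Proof.* 1. We proceed in stages $i=0,1,\dots$, setting $k:=2^iJ$ and $r_i:=\lceil\lambda+2\log(i+2)\rceil$. If $2k\ge N$, we read all samples and return $\mathbf x$. Otherwise we read $X(0),\dots,X(2k-1)$. By Lemma 2.2(ii), at most one vector $\mathbf z$ with at most $k$ nonzero entries has these samples.

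If $\mathbf z$ exists and lies in $\mathcal N$, we test it on every level $j$. We draw $r_i$ independent values of $q$ and compare the samples of $\mathbf x$ and $\mathbf z$ at $q,q+2,\dots,q+2b_j(\operatorname{supp}\mathbf z^{(j)})$. If all comparisons succeed, we return $\mathbf z$. In all other cases we go to the next stage.

2. The candidate $\mathbf z$ depends only on $\mathbf x$ and $i$. Suppose that $\mathbf z\in\mathcal N$ and $\mathbf z\ne\mathbf x$. Since $\mathbf z^{(0)}=\mathbf x^{(0)}$, there is a first level $j$ on which their difference vectors disagree, and on this level $\mathbf z^{(j)}=\mathbf x^{(j)}$. By (4), both difference vectors are supported on $\operatorname{supp}\mathbf z^{(j)}$. Lemma 5.3 shows that $\mathbf z$ is accepted with probability at most $2^{-r_i}\le\delta/(i+2)^2$. The total error probability is therefore less than $\delta$.

3. By (8), stage $i$ reads at most $2k+r_i(2k+J)\le5kr_i$ samples. The algorithm stops at the latest in the first stage with $k\ge s$, where $\mathbf z=\mathbf x$. In that stage either $i=0$ and $k=J$, or $k<2s$ and $i\le\log2s$. Summing over the stages gives the upper bound.

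4. The lower bound follows from Theorem 6.1, applied to a block of $s$ positive entries. ∎

For fixed $\delta$, the two bounds of Theorem 6.4 have the same order when $s\log\log4s=\mathcal O(\log N)$. The factor $\log\log4s$ comes from the union bound over the stages. Theorem 6.2 shows that it is not needed for full blocks. We do not know whether it can be removed for arbitrary supports.
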